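# Exact subdifferential formulas for the minimal time function of the heat equation with an arbitrary closed target

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the minimal time function $T$ of the heat equation with controls in the unit ball of $L^2(\omega)$, where $\omega$ is any nonempty open subset of the domain and the target is any closed set. Wherever $0<T<\infty$, the Fréchet subgradients of $T$ are exactly the Fréchet normals to the sublevel set at which the Hamiltonian equals one. The proximal formula holds at those of these states that lie in the domain of the Laplacian. Neither calmness nor continuity of $T$ is assumed. We deduce that, outside the target, $T$ is differentiable wherever it is Fréchet subdifferentiable, and that every time optimal control obeys the maximum principle before the final time. Both formulas can fail for another control set, even one with the origin in its interior. For a general semigroup with strongly continuous adjoint, the Fréchet formula holds on the domain of the generator for all closed targets and bounded closed convex control sets if and only if the range of the semigroup is the same at all positive times. The proximal formula does so if and only if the generator is bounded.

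**Keywords** Subdifferential · Normal cone · Minimal time function · Heat equation · Maximum principle

## 1 Introduction

Let $X$ be a real Banach space, let $A$ generate a $C_0$-semigroup $E(t)$ on $X$, and let $U\subset X$ be nonempty, bounded, closed and convex. A control is a strongly measurable map $u:[0,\infty)\to U$. The solution of $y'=Ay+u$, $y(0)=x$, is
$$Y(t;x,u):=E(t)x+\int_0^tE(t-s)u(s)\,ds .$$
For a nonempty closed target $S\subset X$, put
$$K(q):=\{x: Y(q;x,u)\in S\text{ for some control }u\},\qquad T(x):=\inf\{q\ge0:x\in K(q)\},$$
and $S(r):=\{x:T(x)\le r\}$. With $\sigma_U$ the support function of $U$, the Hamiltonian is
$$H(x,\xi):=\sigma_U(-\xi)-\langle\xi,Ax\rangle ,\qquad x\in D(A).$$
If $\xi\in D(A^*)$, we read the last term as $\langle A^*\xi,x\rangle$, which makes sense for all $x$. This paper concerns the formulas
$$\partial^FT(x)=N^F_{S(r)}(x)\cap\{\xi:H(x,\xi)=1\},\tag{1.1}$$
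$$\partial^PT(x)=N^P_{S(r)}(x)\cap\{\xi:H(x,\xi)=1\}\tag{1.2}$$
for the Fréchet and proximal subdifferentials, where $r=T(x)\in(0,\infty)$.

When $A=0$, $T$ is the minimal time function with constant dynamics. If in addition $U$ is the unit ball, it is the distance to $S$. For $A=0$, Colombo and Wolenski [5] proved the formulas in Hilbert spaces assuming $0\in\operatorname{int}U$; see [8] for Banach spaces. Jiang and He [10] replaced this assumption by calmness of $T$, and Sun and He [19] showed that no assumption is needed. Related results are in [9,16]. For differential inclusions in $\mathbb R^n$, (1.2) is due to Wolenski and Zhuang [22]; see also [17].

Less is known for evolution equations. Jiang, He and Sun treated linear systems under an additional hypothesis outside the target [11], and semilinear systems whose target is a ball [12]. Continuity and semiconcavity of $T$ were studied under controllability assumptions in [1,3]. The argument of [19] meets a basic obstacle here. It compares two sublevel sets by running the dynamics backward, and a parabolic equation cannot be run backward.

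Our main result is that the conclusion of [19] nevertheless holds for the Dirichlet heat equation with controls in the unit ball of $L^2(\omega)$. For every closed target, (1.1) holds at every state with $0<T<\infty$ (Theorem 3.1). Formula (1.2) holds at every such state in $D(A)$ (Theorem 4.1).

The difficulty is that an optimal control has norm one almost everywhere, which leaves no room to correct an error, while a thin target must be hit exactly. We create room by moving the initial state. This rests on a new inequality (Lemma 3.2), in which Gaussian off-diagonal decay absorbs the cost $e^{a/t}$ of fast controls.

The same tool gives the maximum principle on $[0,r)$ for an arbitrary closed target (Theorem 5.1). Such principles are studied in [7] for controls acting on the whole domain, and in [21] for targets such as the origin. We do not know of an earlier one that allows both a localized control and an arbitrary target. We also show that one Fréchet subgradient at a state outside the target forces differentiability of $T$ and uniqueness of the optimal control (Theorem 5.2).

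These results depend on the control set. Both formulas fail for the heat equation with a cylindrical control set containing the origin in its interior (Example 4.1). Theorem 6.1 determines, among semigroups with strongly continuous adjoint, those for which each formula holds on $D(A)$ for all $U$ and $S$.

Section 2 collects definitions and two lemmas. Sections 3 and 4 prove the Fréchet and proximal formulas for the heat equation, and Section 5 draws the consequences. Section 6 treats general semigroups.

## 2 Preliminaries

We use the notions of [4]. If $T(x)<\infty$, then $\xi\in\partial^FT(x)$ means that
$$T(y)\ge T(x)+\langle\xi,y-x\rangle-o(\|y-x\|)\quad\text{as }y\to x .$$
The set $\partial^PT(x)$ is defined in the same way with remainder $O(\|y-x\|^2)$. The cones $N^F$ and $N^P$ are the corresponding subdifferentials of an indicator function. For $r=T(x)$, the definitions give
$$\partial^FT(x)\subset N^F_{S(r)}(x),\qquad \partial^PT(x)\subset N^P_{S(r)}(x)\cap\partial^FT(x).\tag{2.1}$$

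A control $u$ is *optimal* for $x$ if $Y(T(x);x,u)\in S$. We use two elementary facts freely. If $Y(q;y,u)\in S$ and $t\le q$, then $Y(t;y,u)\in K(q-t)$. If $Y(t;z,u)\in K(q)$, then $z\in K(q+t)$.

Given $x$ with $r=T(x)\in(0,\infty)$, call a pair $(y,h)\in X\times\mathbb R$ *$\rho$-admissible* if
$$\|y-x\|\le\rho,\qquad |h|\le\rho,\qquad T(y)\le r+\rho .$$
The first lemma isolates the mechanism of [19].

**Lemma 2.1** *Let $r=T(x)\in(0,\infty)$, $\xi\in N^F_{S(r)}(x)$ and $H\in\mathbb R$. Suppose that for every $\varepsilon>0$ there is $L$ such that, for all small $\rho>0$ and all $\rho$-admissible $(y,h)$, some $z$ satisfies*
$$\|z-x\|\le L\rho,\qquad T(z)\le T(y)+h+\varepsilon\rho,\qquad\langle\xi,z-y\rangle\ge hH-\varepsilon\rho.\tag{2.2}$$
*Then $\xi\in\partial^FT(x)$ if and only if $H=1$. If moreover $H=1$, $\xi\in N^P_{S(r)}(x)$, and (2.2) holds for some $L$ with $L\rho^2$ in place of $\varepsilon\rho$, then $\xi\in\partial^PT(x)$.*

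*Proof* Let $\xi\in\partial^FT(x)$. Taking $y=x$ and $h=\pm\rho$ gives
$$h+\varepsilon\rho\ge T(z)-r\ge\langle\xi,z-x\rangle-o(\rho)\ge hH-\varepsilon\rho-o(\rho).$$
Thus $|H-1|\le2\varepsilon$ for every $\varepsilon>0$.

Conversely, let $H=1$ and $\varepsilon<1/6$. For $y\ne x$ near $x$, put
$$\rho:=2(1+\|\xi\|)\|y-x\|,\qquad h:=3\varepsilon\rho-\langle\xi,y-x\rangle .$$
Suppose that $T(y)\le r-h-\varepsilon\rho$. Then $(y,h)$ is $\rho$-admissible, and (2.2) gives $z\in S(r)$ with $\|z-x\|\le L\rho$ and $\langle\xi,z-x\rangle\ge2\varepsilon\rho$. For small $\rho$ this contradicts $\xi\in N^F_{S(r)}(x)$. Hence
$$T(y)>r+\langle\xi,y-x\rangle-4\varepsilon\rho ,$$
and $\xi\in\partial^FT(x)$.

In the proximal case, $\langle\xi,z-x\rangle\le c\|z-x\|^2$ on $S(r)$ near $x$, for some $c>0$. The same argument applies with $\varepsilon=(L+cL^2)\rho$. □

From here to the end of Section 5, except in Example 4.1, the setting is as follows. The set $\Omega\subset\mathbb R^n$ is bounded, open and connected with smooth boundary, and $\omega\subset\Omega$ is nonempty and open. We write $\chi$ for multiplication by the characteristic function of $\omega$, and take
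$$X=L^2(\Omega),\qquad A=\Delta,\qquad D(A)=H^2(\Omega)\cap H^1_0(\Omega),\qquad U=\{u:\ u=\chi u,\ \|u\|\le1\}.$$
Thus $H(x,\xi)=\|\chi\xi\|-\langle\Delta\xi,x\rangle$. For $t>0$, $E(t)$ is a compact, injective, self-adjoint contraction with dense range. Let $\Pi_\Lambda$ be the spectral projection of $-\Delta$ for $[0,\Lambda]$.

We need two known estimates. The first is the Lebeau–Robbiano spectral inequality [13,14]: there is $N\ge1$ such that $\|f\|\le Ne^{N\sqrt\Lambda}\|\chi f\|$ for all $\Lambda>0$ and $f\in\Pi_\Lambda X$. Splitting an arbitrary $f\in X$ gives
$$\|f\|\le2Ne^{N\sqrt\Lambda}\big(\|\chi f\|+\|(I-\Pi_\Lambda)f\|\big).\tag{2.3}$$
Taking $f=E(t)\eta$ and letting $\Lambda\to\infty$, we obtain
$$t>0,\quad\chi E(t)\eta=0\quad\Longrightarrow\quad\eta=0.\tag{2.4}$$
The second is the Davies–Gaffney estimate [6]. If $\zeta\in C_c^\infty(\omega)$ and $0<\delta_0\le\operatorname{dist}(\operatorname{supp}\zeta,\Omega\setminus\omega)$, then
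$$\|(I-\chi)E(t)\zeta\|\le e^{-\delta_0^2/(4t)}\|\zeta\|,\qquad t>0.\tag{2.5}$$

**Lemma 2.2** *Let $y_n\to x$, $q_n\to q$ and $Y(q_n;y_n,u_n)\in S$. Then a subsequence of $(u_n)$ converges weakly in $L^2(0,q+1;X)$ to a control $u$ with $Y(q;x,u)\in S$. In particular, each $K(q)$ is closed, $T$ is lower semicontinuous, and optimal controls exist wherever $T<\infty$.*

*Proof* The controls form a weakly compact set in $L^2(0,q+1;X)$. Along a weakly convergent subsequence, each Fourier coefficient of $Y(q_n;0,u_n)$ converges to that of $Y(q;0,u)$. Since $\|(I-\Pi_\Lambda)Y(t;0,v)\|\le1/\Lambda$ for all $t$ and all controls $v$, the convergence is in norm. Finally, $E(q_n)y_n\to E(q)x$ and $S$ is closed. □

## 3 Fréchet subdifferential of the minimal time function for the heat equation

Let $0<\ell\le1$. Call a measurable set $G\subset(0,\ell)$ *$\kappa$-dense* if $|(0,t)\setminus G|\le\kappa t$ for all $t\in(0,\ell]$, and put
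$$m_G(\eta):=\int_G\|\chi E(s)\eta\|\,ds .$$
The first lemma is a form of observability from measurable sets of times [2,18,20]. We include the telescoping proof, which follows [15,18], because the constant must not depend on $G$.

**Lemma 3.1** *There is $a\ge1$, depending only on $\Omega$ and $\omega$, such that every $\frac18$-dense $G\subset(0,\ell)$ satisfies*
$$\|E(t)\eta\|\le e^{a/t}m_G(\eta)\qquad\text{for all }\eta\in X,\ 0<t\le\ell.\tag{3.1}$$

*Proof* Choose $k>0$ so large that $a:=Nk+16N$ satisfies $2a\le k^2/4$. For $s\in G\cap(3t/4,t)$, apply (2.3) to $f=E(s)\eta$ with $\Lambda=k^2/t^2$. Here
$$\|E(t)\eta\|\le\|f\|,\qquad\|(I-\Pi_\Lambda)f\|\le e^{-k^2/(4t)}\|E(t/2)\eta\|.$$
These $s$ form a set of measure at least $t/8$, and $16N/t\le e^{16N/t}$. Averaging over $s$ therefore gives
$$e^{-a/t}\|E(t)\eta\|\le\int_{G\cap(t/2,t)}\|\chi E(s)\eta\|\,ds+e^{-2a/t}\|E(t/2)\eta\| .$$
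Add these inequalities for $t,t/2,t/4,\dots$. □

The next lemma is the main estimate. Up to a very weak norm of $\eta$, a fixed direction $\zeta$ carries only a small part of the observation.

**Lemma 3.2** *For every $\zeta\in C_c^\infty(\omega)$ there is $\kappa\in(0,\frac18]$ with the following property. Given $\ell\in(0,1]$ and $R>0$, there is $C_0$ such that*
$$\int_G|\langle E(s)\eta,\zeta\rangle|\,ds\le\tfrac14m_G(\eta)+C_0\|E(R)\eta\|\tag{3.2}$$
*for all $\kappa$-dense $G\subset(0,\ell)$ and all $\eta\in X$.*

*Proof* Take $\delta_0$ as in (2.5). Choose $\beta\in(0,1)$ with $\gamma:=\beta^{-2}-1\le\delta_0^2/(8a)$, and put $\kappa:=\min\{\frac18,\frac{1-\beta}2\}$. Write
$$\varphi(s)=E(s)\eta,\qquad\alpha(s)=\langle\varphi(s),\zeta\rangle,\qquad m=m_G(\eta).$$
The constants below do not depend on $G$ or $\eta$.

Let $0<s<s'\le\ell$ with $s'-s\le\gamma s$. Since $\chi\zeta=\zeta$,
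$$\alpha(s')-\alpha(s)=\langle\chi\varphi(s),E(s'-s)\zeta-\zeta\rangle+\langle\varphi(s),(I-\chi)E(s'-s)\zeta\rangle .$$
The first term has modulus at most $\gamma s\|\Delta\zeta\|\,\|\chi\varphi(s)\|$. By (3.1) and (2.5), the second has modulus at most $e^{a/s}m\,e^{-2a/s}\|\zeta\|\le sm\|\zeta\|$. Hence
$$|\alpha(s')-\alpha(s)|\le C_1s\big(\|\chi\varphi(s)\|+m\big).\tag{3.3}$$
This bound involves $\chi\varphi$ at the single time $s$, so it can be used to cross the gaps of $G$.

For $j\ge0$ let $I_j=(\beta^{j+1}\ell,\beta^j\ell]$. Then $|G\cap I_j|\ge(1-\beta)\beta^j\ell/2$, so there is $s_j\in G\cap I_j$ with
$$s_j\|\chi\varphi(s_j)\|\le\frac2{1-\beta}\int_{G\cap I_j}\|\chi\varphi(s)\|\,ds .$$
For $j\ge1$, (3.3) applies to any $s\in I_j$ with $s'=s_{j-1}$. Take $s=s_j$, sum over $j$, and bound $\alpha(s_0)$ by (3.1). This gives
$$\sup_j|\alpha(s_j)|\le\|\zeta\|e^{a/(\beta\ell)}m+\frac{3C_1}{1-\beta}\,m=:C_2m .$$
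Using (3.3) once more, we get $|\alpha(s)|\le(C_1+C_2)m+C_1s\|\chi\varphi(s)\|$ for $0<s\le\beta\ell$. Therefore
$$\int_{G\cap(0,t)}|\alpha(s)|\,ds\le(2C_1+C_2)\,t\,m,\qquad0<t\le\beta\ell .$$
Fix $t\in(0,\beta\ell]$ with $(2C_1+C_2)t\le1/8$.

For $s\ge t$ and $\Lambda>0$, splitting $\varphi(s)$ by $\Pi_\Lambda$ and using (3.1) at $t/2$ gives
$$|\alpha(s)|\le\|\zeta\|\big(e^{\Lambda R}\|E(R)\eta\|+e^{-\Lambda t/2}e^{2a/t}m\big).$$
Fix $\Lambda$ with $\|\zeta\|e^{-\Lambda t/2+2a/t}\le1/8$ and integrate over $G\cap[t,\ell)$. Adding the two parts proves (3.2). □

We now turn these inequalities into statements about controls.

**Lemma 3.3** *Let $G\subset(0,\ell)$ be $\frac18$-dense, let $\tau\ge\ell$, and put $J=\tau-G$.*

(a) *For every $e\in X$ there is a measurable $w:J\to e^{a/\ell}\|E(\tau-\ell)e\|\,U$ with*
$$E(\tau)e+\int_JE(\tau-s)w(s)\,ds=0 .$$

(b) *Let $\zeta,\kappa,R,C_0$ be as in Lemma 3.2. If $G$ is $\kappa$-dense and $\tau\le R$, then there are $d$ with $\|d\|\le C_0$ and a measurable $v:J\to\frac14U$ such that*
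$$E(\tau)d+\int_JE(\tau-s)(v(s)-\zeta)\,ds=0 .$$

*Proof* For $c,\delta\ge0$, consider the set of vectors $E(\tau)d+\int_JE(\tau-s)v(s)\,ds$ with $\|d\|\le c$ and $v(s)\in\delta U$. It is convex and weakly compact, and its support function is $c\|E(\tau)\eta\|+\delta m_G(\eta)$.

By (3.1), $|\langle\eta,E(\tau)e\rangle|\le e^{a/\ell}\|E(\tau-\ell)e\|\,m_G(\eta)$. The separation theorem, with $c=0$, gives (a). Since $\|E(R)\eta\|\le\|E(\tau)\eta\|$, (3.2) shows likewise that $\int_GE(s)\zeta\,ds$ lies in the set with $c=C_0$ and $\delta=\frac14$. This is (b). □

The following bang-bang property and its proof are due to Wang [20].

**Lemma 3.4** *If $r=T(x)\in(0,\infty)$ and $u$ is optimal for $x$, then $\|u(s)\|=1$ for almost every $s\in(0,r)$.*

*Proof* Otherwise $Z=\{s\in(0,r):\|u(s)\|\le1-\delta\}$ has positive measure for some $\delta>0$. Choose a density point $\tau\in(0,r)$ of $Z$ and $\ell<\min\{\tau,1\}$ such that $G=(\tau-Z)\cap(0,\ell)$ is $\frac18$-dense.

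For small $h>0$, apply Lemma 3.3(a) at time $\tau-h$ with $e=x-Y(h;x,u)$. The resulting $w$, extended by zero, vanishes outside $Z-h$ and has norm at most $\delta$. The control $u(h+\cdot)+w$ steers $x$ to $Y(\tau;x,u)$ at time $\tau-h$, and hence to $S$ at time $r-h$. This is a contradiction. □

For the rest of this section, fix $x$ with $r=T(x)\in(0,\infty)$, and put $P:=E(r/2)$.

**Lemma 3.5** *There is $C\ge1$ with the following property. If $y\in K(q)$, $\|y-x\|\le1/C$ and $q\le r+1/C$, then there is $d$ with $\|d\|\le C$ such that*
$$y+\theta d+e\in K(q)\qquad\text{whenever }e\in X\text{ and }C\|Pe\|\le\theta\le1.\tag{3.4}$$
*Moreover, every $\xi\in N^F_{K(q)}(y)$ has the form $\xi=P\eta$ with $\|\eta\|\le C^2\|\xi\|$.*

*Proof* Suppose that for each $n$ a pair $(y_n,q_n)$ violates the first assertion with $C=n$. Choose controls with $Y(q_n;y_n,u_n)\in S$. By Lemma 2.2 we may assume that $q_n\to r$ and that $u_n$ converges weakly to a control $u$ which is optimal for $x$. By Lemma 3.4, the norm of $u$ in $L^2(0,r;X)$ is at least that of each $u_n$. Hence $u_n\to u$ strongly in this space.

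Since $C_c^\infty(\omega)$ is dense in the separable space $L^2(\omega)$, there is $\zeta\in C_c^\infty(\omega)$ for which
$$\{s\in(r/2,r):\|u(s)-\zeta\|<1/8\}$$
has positive measure. Let $\kappa$ be given by Lemma 3.2. Around a density point $c$ of this set, choose an interval $[c-\ell,c+\ell]\subset(r/2,r)$, with $\ell\le1$, in which the complement of the set has measure less than $\kappa\ell/2$. For large $n$ we have $q_n>c+\ell$ and, by convergence in measure,
$$Z_n:=\{s\in[c-\ell,c+\ell]:\|u_n(s)-\zeta\|>1/4\}\quad\text{satisfies}\quad|Z_n|<\kappa\ell/2 .$$

By the Hardy–Littlewood maximal inequality, the points $\tau$ such that $|Z_n\cap(\tau-t,\tau)|>\kappa t$ for some $t>0$ form a set of measure at most $2|Z_n|/\kappa<\ell$. Pick $\tau_n\in[c,c+\ell]$ outside that set. Then
$$G_n:=\{t\in(0,\ell):\tau_n-t\notin Z_n\}$$
is $\kappa$-dense. Lemma 3.3(b), with $R=r$, gives $d_n$ and a function $v_n$ on $J_n=\tau_n-G_n$. Here $\|d_n\|\le C_0$, and $C_0$ does not depend on $n$.

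Let $2e^{a/\ell}\|Pe\|\le\theta\le1$. Since $\tau_n-\ell\ge r/2$, the function $w$ on $J_n$ given by Lemma 3.3(a) has norm at most $\theta/2$. Define $\tilde u=u_n$ outside $J_n$, and
$$\tilde u=(1-\theta)u_n+\theta(u_n-\zeta)+\theta v_n+w\quad\text{on }J_n .$$
On $J_n$ we have $\|\tilde u\|\le1-\theta+\frac\theta4+\frac\theta4+\frac\theta2=1$, so $\tilde u$ is a control. By Lemma 3.3,
$$Y(\tau_n;y_n+\theta d_n+e,\tilde u)=Y(\tau_n;y_n,u_n).$$
The two controls agree after $\tau_n$, so $y_n+\theta d_n+e\in K(q_n)$. For large $n\ge\max\{C_0,2e^{a/\ell}\}$ this contradicts the choice of $(y_n,q_n)$.

For the last assertion, fix $e\in X$. By (3.4), $y+t(e+C\|Pe\|d)\in K(q)$ for small $t>0$. Hence $\langle\xi,e\rangle\le C^2\|\xi\|\,\|Pe\|$, and the Riesz representation theorem gives $\eta$. □

Lemma 3.5 lets us replace the missing backward flow by an Euler step.

**Lemma 3.6** *Let $\xi\in PX$ and $\varepsilon>0$. There is $L$ such that, for all small $\rho$ and all $\rho$-admissible $(y,h)$, some $z\in K(T(y)+h)$ satisfies*
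$$\|z-x\|\le L\rho,\qquad\langle\xi,z-y\rangle\ge hH(x,\xi)-\varepsilon\rho .$$
*If $x\in D(A)$, then $\varepsilon\rho$ can be replaced by $L\rho^2$.*

*Proof* Write $\xi=P\eta$ and take $C$ from Lemma 3.5. Put $b=A\Pi_\Lambda x$ and $\gamma=\|APx-Pb\|$. As $\Lambda\to\infty$, $\gamma$ tends to zero. Fix $\Lambda$ such that
$$2C^2\gamma\le1,\qquad\gamma(\|\eta\|+C^2\|\xi\|)\le\varepsilon/2 .$$
If $x\in D(A)$, take instead $b=Ax$, so that $\gamma=0$. Set $L=\|b\|+3$.

Let $\|w-x\|\le L\rho$ and $0<t\le\rho$, and let $\bar u\in U$ be the mean of a control $u$ on $[0,t]$. Then
$$Y(t;w,u)-w-t(b+\bar u)=(E(t)-I)(w-x)+(E(t)x-x-tb)+\int_0^t(E(t-s)-I)u(s)\,ds .$$
The operators $AP$ and $A^2P$ are bounded. Hence, with $C_1$ independent of $w,t,u,\rho$,
$$\big\|P\big(Y(t;w,u)-w-t(b+\bar u)\big)\big\|\le\gamma\rho+C_1\rho^2.\tag{3.5}$$
Put $\theta=C(\gamma\rho+C_1\rho^2)$. For small $\rho$ we have $C\theta\le\rho\le1$.

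Let $(y,h)$ be $\rho$-admissible and put $q=T(y)$. By Lemma 2.2, $y\in K(q)$, and $q\ge r/2$ for small $\rho$. If $h=0$, take $z=y$. Otherwise we take
$$z=y-h(b+\bar u)+\theta d,$$
with $\bar u\in U$ and $\|d\|\le C$ chosen as follows. In both cases $\|z-x\|\le L\rho$.

(i) $h<0$. Let $u$ be optimal for $y$, and let $\bar u$ be its mean on $[0,|h|]$. The point $y'=Y(|h|;y,u)$ lies in $K(q+h)$ and tends to $x$ uniformly as $\rho\to0$. Let $d$ be given by Lemma 3.5 at $y'$. By (3.5), $z=y'+\theta d+e$ with $C\|Pe\|\le\theta$. Hence $z\in K(q+h)$.

(ii) $h>0$. Choose $\bar u\in U$ with $\langle-\xi,\bar u\rangle=\sigma_U(-\xi)$, and let $d$ be given by Lemma 3.5 at $y$. Apply (3.5) to $w=z$ and the constant control $\bar u$. It gives $Y(h;z,\bar u)=y+\theta d+e$ with $C\|Pe\|\le\theta$. This point lies in $K(q)$, so $z\in K(q+h)$.

In both cases $-h\langle\xi,\bar u\rangle\ge h\sigma_U(-\xi)$. Also $|\langle\xi,b\rangle-\langle A\xi,x\rangle|\le\gamma\|\eta\|$. Therefore
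$$\langle\xi,z-y\rangle\ge hH(x,\xi)-\gamma(\|\eta\|+C^2\|\xi\|)\rho-C^2C_1\|\xi\|\rho^2 .$$
Both assertions follow, after enlarging $L$ for the second. □

We can now prove the main result.

**Theorem 3.1** *For the heat equation with controls in the unit ball of $L^2(\omega)$, let $S$ be any closed target and let $x\in L^2(\Omega)$ satisfy $r=T(x)\in(0,\infty)$. Then $N^F_{S(r)}(x)\subset D(A)$, and*
$$\partial^FT(x)=\big\{\xi\in N^F_{S(r)}(x):\ \|\chi\xi\|-\langle\Delta\xi,x\rangle=1\big\}.$$

*Proof* Let $\xi\in N^F_{S(r)}(x)$. Since $x\in K(r)\subset S(r)$, Lemma 3.5 gives $\xi\in PX\subset D(A)$. By Lemmas 3.6 and 2.1, $\xi\in\partial^FT(x)$ if and only if $H(x,\xi)=1$. The formula now follows from (2.1). □

## 4 Proximal subdifferential of the minimal time function for the heat equation

At states in $D(A)$ the Euler step has a quadratic error, which gives the proximal formula.

**Theorem 4.1** *Under the assumptions of Theorem 3.1, suppose also that $x\in D(A)$. Then*
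$$\partial^PT(x)=\big\{\xi\in N^P_{S(r)}(x):\ \|\chi\xi\|-\langle\xi,\Delta x\rangle=1\big\}.$$

*Proof* The inclusion $\subset$ follows from (2.1) and Theorem 3.1. Any $\xi$ in the right-hand side lies in $PX$ by Lemma 3.5. The last assertions of Lemmas 3.6 and 2.1 then give $\xi\in\partial^PT(x)$. □

For $A=0$ the formulas hold whatever the shape of $U$. For the heat equation, even $0\in\operatorname{int}U$ is not enough.

**Example 4.1** Let $(e_n)$ be an orthonormal basis with $-\Delta e_n=\lambda_ne_n$. In this example, write $z_n=\langle z,e_n\rangle$. Take
$$U=\{u:\ |u_1|\le1,\ \|u-u_1e_1\|\le1\}.$$
Put $\vartheta(c)=\lambda_1^{-1}\log(1+\lambda_1c)$, and let $x=ce_1$ with $\vartheta(c)=1$. Along any trajectory $y(t)$ starting near $x$, we have $\frac d{dt}\vartheta(y_1)\ge-1$, with equality when $u_1=-1$.

For those $n\ge2$ with $\rho_n:=\lambda_n^{-1/2}<1$, define
$$S_n=\big\{y:\ y_1\le\vartheta^{-1}(\rho_n),\ \ y_n\ge\lambda_n^{-1}+\rho_ne^{-\lambda_n(1-\rho_n)}\big\}.$$
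The set $S=\{y:y_1\le0\}\cup\bigcup_nS_n$ is closed because $\rho_n\to0$.

Suppose that a point $z$ near $x$ is steered to $S_n$ at time $q$. Then
$$\vartheta(z_1)\le q+\rho_n,\qquad z_n-\lambda_n^{-1}\ge\rho_ne^{\lambda_n(q+\rho_n-1)} .$$
Hence $z_n>0$ and, since $\log t\le t^2$,
$$\vartheta(z_1)-1\le\lambda_n^{-1}\log(z_n/\rho_n)\le z_n^2\le\|z-x\|^2 .$$
In particular, $x$ reaches no $S_n$, so $T(x)=1$. Moreover, $\vartheta(z_1)-1\le\|z-x\|^2$ for all $z\in S(1)$ near $x$. Thus $\xi=\vartheta'(c)e_1$ lies in $N^P_{S(1)}(x)$, and
$$H(x,\xi)=\vartheta'(c)(1+\lambda_1c)=1 .$$

However, the constant control $e_n-e_1$ steers $x+(\rho_n+\rho_n^2)e_n$ to $S_n$ at time $1-\rho_n$. Since $\langle\xi,e_n\rangle=0$, we get $\xi\notin\partial^FT(x)$. Both (1.1) and (1.2) fail at $x\in D(A)$.

## 5 Maximum principle and differentiability of the minimal time function

We return to the unit ball of $L^2(\omega)$. An *adjoint state* on $[0,r)$ is a map $p:[0,r)\to X$ such that $p(s)=E(t-s)p(t)$ for $0\le s\le t<r$. It solves $p'=-\Delta p$, but it need not have a limit at $r$. By injectivity of $E(t)$, it is determined by $p(0)$. If $p(0)\neq0$, then $\chi p$ never vanishes, by (2.4).

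**Theorem 5.1** *Under the assumptions of Theorem 3.1, let $u$ be optimal for $x$. Then there is a nonzero adjoint state $p$ on $[0,r)$, unique up to a positive factor, such that*
$$u(s)=-\frac{\chi p(s)}{\|\chi p(s)\|}\qquad\text{for almost every }s\in(0,r).\tag{5.1}$$
*In particular, $u$ has a real analytic representative on $[0,r)$. If $N^F_{S(r)}(x)$ contains some $\xi\ne0$, then one can take $p(0)=\xi$, and the optimal control is unique on $(0,r)$.*

*Proof* Let $\bar y=Y(r;x,u)$, and let $\bar K(q)$ denote the set $K(q)$ for the target $\{\bar y\}$. These sets are closed and convex. For $0\le t<r$, the minimal time from $Y(t;x,u)$ to $\bar y$ is $r-t$. So Lemma 3.5 shows that $\bar K(r-t)$ has nonempty interior.

Suppose that $x\pm e\in\bar K(r)$, with controls $u_\pm$. Their mean is optimal for $x$, so Lemma 3.4 and strict convexity of the ball give $u_+=u_-$ on $(0,r)$. Hence $E(r)e=0$ and $e=0$. Thus $x$ is a boundary point of $\bar K(r)$, and this set has a nonzero normal at $x$. Let $\xi$ be any such normal.

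Fix $t\in(0,r)$. The convex set
$$D=\{k-Y(t;0,v):\ k\in\bar K(r-t),\ v\text{ a control}\}$$
has nonempty interior, which meets the dense range of $E(t)$. Also $\bar K(r)=E(t)^{-1}(D)$. The chain rule of convex analysis gives $\xi=E(t)p(t)$, where $p(t)$ is normal to $D$ at $E(t)x$. By injectivity, these vectors and $p(0):=\xi$ form an adjoint state.

For every control $v$, the point $Y(t;x,u)-Y(t;0,v)$ lies in $D$. Therefore
$$\int_0^t\langle p(s),u(s)-v(s)\rangle\,ds\le0 .$$
Since $t<r$ and $v$ are arbitrary, (5.1) follows. Its right-hand side is real analytic because $E$ is an analytic semigroup.

If $\tilde p$ also satisfies (5.1), then $\chi(\tilde p(s)-cp(s))=0$ for some $s<r$ and $c>0$. By (2.4), $\tilde p=cp$. In particular,
$$\text{the normal cone to }\bar K(r)\text{ at }x\text{ is a single ray.}\tag{5.2}$$

Finally, $\bar K(r)\subset S(r)$. So a nonzero $\xi\in N^F_{S(r)}(x)$ is normal to $\bar K(r)$ at $x$, whichever optimal control was chosen. It determines $p$, and hence $u$. □

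Calmness, which is a hypothesis in [10], now becomes a consequence of subdifferentiability.

**Theorem 5.2** *Under the assumptions of Theorem 3.1, the following are equivalent:*

(a) *$\partial^FT(x)\ne\emptyset$;*

(b) *some $\xi\in N^F_{S(r)}(x)$ satisfies $H(x,\xi)>0$;*

(c) *$T$ is finite near $x$ and Fréchet differentiable at $x$.*

*In this case $\nabla T(x)=\xi/H(x,\xi)$, and the unique optimal control is given by (5.1) with $p(0)=\nabla T(x)$. The states satisfying (c) are dense in $\{0<T<\infty\}$.*

*Proof* Theorem 3.1 and positive homogeneity of $H(x,\cdot)$ give (a)⇔(b), and (c)⇒(a) is clear. Let $\xi\in\partial^FT(x)$. Then $\xi\in PX$ and $H(x,\xi)=1$. It suffices to show, for each $\varepsilon>0$, that
$$T(y)\le r+\langle\xi,y-x\rangle+\varepsilon\|y-x\|\quad\text{for }y\text{ near }x .$$

Suppose that this fails along $y_n\to x$. With the notation of the preceding proof, put
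$$\rho_n=\|y_n-x\|,\qquad h_n=\langle\xi,y_n-x\rangle+\varepsilon\rho_n,\qquad K_n=\bar K(r+h_n).$$
Then $y_n\notin K_n$. Apply Lemma 3.6 to the target $\{\bar y\}$ and the pairs $(x,h_n)$. For large $n$ it gives $z_n\in K_n$ with $\|z_n-x\|=O(\rho_n)$ and $\langle\xi,z_n-x\rangle\ge h_n-\varepsilon\rho_n/2$. Hence
$$\|y_n-z_n\|=O(\rho_n),\qquad\langle\xi,y_n-z_n\rangle\le-\varepsilon\rho_n/2.\tag{5.3}$$

Let $w_n$ be the projection of $y_n$ onto $K_n$, and put $\nu_n=(y_n-w_n)/\|y_n-w_n\|$. Then $w_n\to x$, and $\nu_n$ is normal to $K_n$ at $w_n$. By Lemma 3.5, $\nu_n=P\eta_n$ with $(\eta_n)$ bounded. As $P$ is compact, we may assume that $\nu_n$ converges in norm to a unit vector $\nu$.

We claim that every $k\in\bar K(r)$ near $x$ satisfies $\operatorname{dist}(k,\bar K(r+h))\to0$ as $h\to0$. For $h<0$, follow for time $|h|$ a trajectory from $k$ that reaches $\bar y$ at time $r$. For $h>0$, take $d$ from Lemma 3.5 at $k$ and fix any $\theta\in(0,1]$. By (3.4), $E(h)(k+\theta d)\in\bar K(r)$ for small $h$, so $k+\theta d\in\bar K(r+h)$. This proves the claim.

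It follows that $\langle\nu,k-x\rangle\le0$ for all such $k$. By (5.2), $\nu=\xi/\|\xi\|$. But $\langle\nu_n,y_n-z_n\rangle\ge0$, which contradicts (5.3) for large $n$. This proves (c).

The statement about the control follows from Theorem 5.1. Finally, a lower semicontinuous function on a Hilbert space has proximal subgradients on a dense subset of its domain [4]. Since $\{T>0\}$ is open, the density assertion follows. □

## 6 Subdifferentials of the minimal time function for general semigroups

We return to the setting of Section 1. Say that a formula holds *universally* for $A$ if it holds for all $U$, all $S$, and all $x\in D(A)$ with $0<T(x)<\infty$.

**Theorem 6.1** *Assume that the adjoint semigroup is strongly continuous, as is the case when $X$ is reflexive or $A$ is bounded.*

(a) *Formula (1.1) holds universally if and only if the range $E(t)X$ is the same for all $t>0$.*

(b) *Formula (1.2) holds universally if and only if $A$ is bounded.*

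Thus (1.1) holds universally for the wave and Schrödinger groups, while (1.2) does not. The case $A=0$ recovers the theorems of [19] in Banach spaces.

*Proof* For $\tau,h>0$, consider the projection $(g,d)\mapsto g$ on the Banach space $\{(g,d):E(\tau)g=E(\tau+h)d\}$. The open mapping theorem gives the following alternative.

- If $E(\tau)X=E(\tau+h)X$, then every $g$ admits such a $d$ with $\|d\|\le c\|g\|$, where $c$ is independent of $g$.
- Otherwise, the set $\{g:E(\tau)g\in E(\tau+h)X\}$ is meager.

We divide the proof into three steps.

(i) *Sufficiency.* Assume that the ranges coincide, which is automatic for bounded $A$. Let $x\in D(A)$, $r=T(x)\in(0,\infty)$ and $\xi\in N^F_{S(r)}(x)$. Since $x\notin S$ and $U$ is bounded, there is $\tau>0$ with $T\ge\tau$ near $x$.

If $E(\tau)k=0$, then trajectories from $y$ and $y+k$ with the same control agree from time $\tau$ on. So $T(y+k)\le T(y)$ for $y$ near $x$. In particular, $\xi$ vanishes on $\ker E(\tau)$.

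Put $\mu(\rho)=\rho+\sup_{t\le\rho}\|E(t)^*\xi-\xi\|$. If $\|w-x\|=O(\rho)$ and $t\le\rho$, then, uniformly in the control, $\|Y(t;w,u)-x\|=O(\rho)$ and
$$\langle\xi,Y(t;w,u)-w\rangle=\int_0^t\langle\xi,Ax+u(s)\rangle\,ds+O(\rho\mu(\rho)).\tag{6.1}$$
Both estimates follow from the identity
$$Y(t;w,u)-w=(E(t)-I)(w-x)+\int_0^tE(t-s)(Ax+u(s))\,ds .$$

Let $(y,h)$ be $\rho$-admissible, with $\rho$ small. If $h\le0$, choose $u$ steering $y$ to $S$ at a time at most $T(y)+\rho^2$, and put $z=Y(|h|;y,u)$.

If $h>0$, choose $v\in U$ with $\langle-\xi,v\rangle\ge\sigma_U(-\xi)-\rho$. The vector $g=y-Y(h;x,v)$ has norm $O(\rho)$. Choose $d$ of norm $O(\rho)$ with $E(2\tau)d=E(\tau)g$, and put $z=x+E(\tau-h)d$. Then
$$Y(h;z,v)-y=E(\tau)d-g\in\ker E(\tau).$$

In both cases, (6.1) and the remarks on $\ker E(\tau)$ give
$$\|z-x\|=O(\rho),\qquad T(z)\le T(y)+h+\rho^2,\qquad\langle\xi,z-y\rangle\ge hH(x,\xi)-O(\rho\mu(\rho)).$$
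Since $\mu(\rho)\to0$, Lemma 2.1 and (2.1) give (1.1). If $A$ is bounded, then $\mu(\rho)=O(\rho)$, and they also give (1.2).

(ii) *Either formula forces the ranges to coincide.* Take $U=\{0\}$, so that the infimum defining $T$ is attained when finite. We begin with a computation. Let $R>0$, $x\in D(A)$ and $\xi=E(R)^*\eta$ satisfy $\langle\xi,Ax\rangle=-1$, that is, $H(x,\xi)=1$. Choose $r\in(0,R]$ such that $\langle\xi,E(t)Ax\rangle\le-\frac12$ on $[0,r]$.

Suppose that $E(q)z=E(q')y$ with $q\le q'\le r$. Then $E(R)z=E(R)E(q'-q)y$, so
$$\langle\xi,z-x\rangle\le-\tfrac12(q'-q)+\langle\xi,E(q'-q)(y-x)\rangle.\tag{6.2}$$

Now assume that the ranges do not all coincide. They are nested, and $E(q)X=E(q+h)X$ with $h>0$ implies that they are constant on $[q,\infty)$. So there is $R>0$ such that $E(q)X\ne E(q+h)X$ for all $q\in(0,R]$ and $h>0$. In particular, $E(R)A$ does not vanish on $D(A)$, and we can choose $x,\xi,r$ as above.

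For $n\ge2$ put $q_n=r-r/n$. The set of $y$ with $E(q_n)y\in\bigcup_{h>0}E(q_n+h)X$ is meager. Choose $y_n$ outside it and so close to $x+n^{-2}Ax$ that
$$\|y_n-x\|=O(n^{-2}),\qquad\langle\xi,E(t)(y_n-x)\rangle<0\quad\text{for }0\le t\le r .$$
Let $S$ be the compact set $\{E(r)x\}\cup\{E(q_n)y_n:n\ge2\}$.

If $E(q)z=E(q_n)y_n$, then $q\le q_n$ by the choice of $y_n$, and (6.2) gives $\langle\xi,z-x\rangle<0$. If $E(q)z=E(r)x$ with $q\le r$, then (6.2) gives $\langle\xi,z-x\rangle\le-(r-q)/2$. Hence $T(x)=r$ and $\xi\in N^P_{S(r)}(x)$.

On the other hand, $T(y_n)\le r-r/n$, so $\partial^FT(x)=\emptyset$. Both formulas fail. This completes (a).

(iii) *Formula (1.2) forces $A$ to be bounded.* Take $R=1$ and any $x,\eta,r$ as at the start of (ii). Let $U=\{0\}$ and $S=\{E(r)x\}$. By (6.2), $T(x)=r$ and $\xi\in N^P_{S(r)}(x)$. So (1.2) gives $\xi\in\partial^PT(x)$. Since $T(E(t)x)\le r-t$ for $0\le t\le r$, we obtain $\sup_{0<t\le1}B_t(x,\eta)<\infty$, where
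$$B_t(x,\eta):=t^{-2}\langle\eta,E(1)(E(t)x-x-tAx)\rangle .$$
By scaling, this holds on the open subset $\{\langle\eta,E(1)Ax\rangle<0\}$ of $D(A)\times X^*$, where $D(A)$ carries the graph norm.

If this open set is empty, then $B_t=0$. Otherwise, Baire's theorem gives a common upper bound for the $B_t$ on a product of two balls. We may center the first ball at some $x_0\in D(A^2)$. Since $B_t(x_0,\cdot)$ is bounded uniformly in $t$, bilinearity shows that the forms $B_t$ are uniformly bounded.

Put $M_t=t^{-1}\int_0^tE(s)\,ds$. We have shown that
$$\|E(1)(M_t-I)Ak\|\le ct\|k\|_{D(A)},\qquad k\in D(A).$$
A bound of the same form holds for $\|(M_t-I)k\|$. As $\lambda-A:D(A)\to X$ is an isomorphism for large $\lambda$, it follows that $\|(M_t-I)E(1)\|=O(t)$.

Fix $\tau>0$. By (ii) the ranges coincide, so every $g$ is congruent modulo $\ker E(\tau)$ to some $E(1)d$ with $\|d\|\le c\|g\|$. Hence $M_t-I$ induces an operator of norm $O(t)$ on $X/\ker E(\tau)$, and $M_t$ is invertible there for small $t$. Its range lies in the domain of the generator of the quotient semigroup, so that generator is bounded.

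The quotient semigroup is therefore injective, which means that $\ker E(\tau+h)=\ker E(\tau)$ for all $h>0$. Since $\tau>0$ is arbitrary, strong continuity forces these kernels to be zero. Thus the quotient is $X$, and $A$ is bounded. □
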